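# A Shorter Convergence Proof for "Faster FISTA"

Claude

*Autonomous unpublished manuscript*

***Abstract*—The modified FISTA scheme of Liang and Schönlieb generates a weakly convergent sequence, with steps of size $o(1/k)$ and objective error $o(1/k^2)$. We give a short, self-contained proof of these facts over the whole range of parameters. The classical FISTA energy is evaluated at two points, a minimiser and the current iterate. One telescoping sum then yields both rates, and the triangle inequality reduces weak convergence to Opial's argument. The proof does without the summability of $k\|x_k-x_{k-1}\|^2$, second-order difference inequalities and averaging lemmas.**

## I. Introduction

### A. Problem statement

Let $\mathcal H$ be a real Hilbert space. We are concerned with the composite problem

$$\min_{x\in\mathcal H}\ \Phi(x)\stackrel{\text{def}}{=}R(x)+F(x),\qquad(\mathcal P)$$

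a standard model in imaging and learning, under the following assumptions:

**(A.1)** $R:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous;

**(A.2)** $F:\mathcal H\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$;

**(A.3)** $\Phi$ has at least one minimiser.

The convexity of $F$ is implicit in [1] and is stated in its long version [7].

### B. FISTA schemes

Building on Nesterov's method [3], Beck and Teboulle [2] added inertia to Forward–Backward splitting and obtained an $O(1/k^2)$ bound on the objective error ("**FISTA-BT**"). Liang and Schönlieb [1] introduced free parameters $p,q,r$ into the inertial rule ("**FISTA-Mod**"). Their convergence theorems all take $r=4$, which is the scheme below. FISTA-BT is the case $p=q=1$.

**Algorithm 1:** FISTA-Mod with $r=4$

**Initial**: $p\in]0,1]$, $q>0$, $t_0=1$, $\gamma=1/L$, $x_0\in\mathcal H$ and $x_1=\mathrm{prox}_{\gamma R}\big(x_0-\gamma\nabla F(x_0)\big)$.

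**for** $k=1,2,\dots$

$$\begin{aligned}t_k&=\frac{p+\sqrt{q+4t_{k-1}^2}}{2},\quad a_k=\frac{t_{k-1}-1}{t_k},\\ y_k&=x_k+a_k(x_k-x_{k-1}),\\ x_{k+1}&=\mathrm{prox}_{\gamma R}\big(y_k-\gamma\nabla F(y_k)\big).\end{aligned}\tag{1}$$

Here $\mathrm{prox}_{\gamma R}(w)$ is the minimiser of $\gamma R+\frac12\|\cdot-w\|^2$.

The main result of [1], its Theorem II.7, states that for $p<1$ and $q\ge p^2$ the sequence $\{x_k\}_{k\in\mathbb N}$ converges weakly to a minimiser and $\|x_k-x_{k-1}\|=o(1/k)$. It is accompanied by $O(1/k^2)$ and $o(1/k^2)$ estimates for the objective.

### C. Existing proofs

Chambolle and Dossal [4] proved weak convergence for the rule $t_k=(k+d)/d$ with $d>2$ ("**FISTA-CD**"). Attouch and Peypouquet [5] added the two little-$o$ rates, and theirs is the shortest proof we know of all three conclusions. Attouch and Cabot [6] treated general inertial rules, and [1], [7] adapt the arguments of [4], [5] to FISTA-Mod. This line of work relies on the two estimates

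$$\sum_k k\big(\Phi(x_k)-\min\Phi\big)<+\infty,\qquad \sum_k k\|x_k-x_{k-1}\|^2<+\infty,$$

as do recent extensions such as [11].

In 2025, Jang and Ryu [8] and Boţ, Fadili and Nguyen [9] found another route to the convergence of the sequence; see also the exposition [10]. They subtract the energies at two cluster points and apply an averaging lemma. This covers FISTA-BT, but does not give the little-$o$ rates, so the full theorem of [1] still calls for the argument of [5].

Can the rates and the convergence be obtained together from one estimate? We show that they can. The estimate is (9) below, and Section III lists the steps that it replaces.

## II. A short analysis of FISTA-Mod

Set $\varphi\stackrel{\text{def}}{=}2\gamma(\Phi-\min\Phi)\ge0$ and $\varphi_k\stackrel{\text{def}}{=}\varphi(x_k)$, which is finite for $k\ge1$. The rule for $t_k$ gives

$$t_k\ge t_{k-1}+\tfrac p2,\quad\text{hence}\quad t_k\ge1+\tfrac{kp}{2}.\tag{2}$$

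Expanding $(2t_k-p)^2=q+4t_{k-1}^2$ gives

$$\delta_k\stackrel{\text{def}}{=}t_{k-1}^2-t_k(t_k-1)=(1-p)t_k+\tfrac{p^2-q}{4}.\tag{3}$$

### A. One inequality

For $k\ge0$ and a point $u\in\mathcal H$, which we call the *anchor*, define

$$z_k\stackrel{\text{def}}{=}x_k+t_k(x_{k+1}-x_k),\qquad E_k(u)\stackrel{\text{def}}{=}t_k^2\varphi_{k+1}+\|z_k-u\|^2.$$

The following is the usual FISTA estimate [2], [4], with the anchor left free as in [12]. We include its proof.

**Lemma II.1 (Energy inequality).** *For every $k\ge1$ and $u\in\mathcal H$,*

$$E_k(u)\le E_{k-1}(u)+t_k\varphi(u)-\delta_k\varphi_k.\tag{4}$$

**Proof.** Given $y\in\mathcal H$, the point $y^+=\mathrm{prox}_{\gamma R}(y-\gamma\nabla F(y))$ minimises

$$M(v)=2\gamma\big(R(v)+F(y)+\langle\nabla F(y),v-y\rangle-\min\Phi\big)+\|v-y\|^2.$$

Since $M-\|\cdot\|^2$ is convex, $M(y^+)+\|y^+-v\|^2\le M(v)$. By (A.2),

$$0\le F(v)-F(y)-\langle\nabla F(y),v-y\rangle\le\tfrac L2\|v-y\|^2,$$

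so that $\varphi\le M\le\varphi+\|\cdot-y\|^2$. Therefore

$$\varphi(y^+)+\|y^+-v\|^2\le\varphi(v)+\|y-v\|^2\quad\text{for all }v\in\mathcal H.\tag{5}$$

Take $y=y_k$ and $v=(1-\frac1{t_k})x_k+\frac1{t_k}u$. Then $t_k(x_{k+1}-v)=z_k-u$ and $t_k(y_k-v)=z_{k-1}-u$. Multiplying (5) by $t_k^2$ and using the convexity of $\varphi$, we get

$$E_k(u)\le t_k(t_k-1)\varphi_k+t_k\varphi(u)+\|z_{k-1}-u\|^2,$$

which is (4). □

### B. Two observations

Let $k\ge1$ be an index with $\delta_k\ge0$. We apply (4) with two anchors.

*a) A minimiser:* For $u=x^\star\in\mathrm{Argmin}(\Phi)$ we have $\varphi(u)=0$, so

$$0\le\delta_k\varphi_k\le E_{k-1}(x^\star)-E_k(x^\star).\tag{6}$$

**Observation I:** the energy at a minimiser decreases, and its decrease controls $\varphi_k$.

*b) The current iterate:* For $u=x_k$, the energy is exactly the quantity that should tend to zero:

$$e_k\stackrel{\text{def}}{=}E_k(x_k)=t_k^2\big(\varphi_{k+1}+\|x_{k+1}-x_k\|^2\big).\tag{7}$$

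As $z_{k-1}-x_k=(1-\frac1{t_{k-1}})(z_{k-1}-x_{k-1})$, inequality (4) gives

$$\begin{aligned}e_k&\le t_{k-1}^2\varphi_k+\big(1-\tfrac1{t_{k-1}}\big)^2\|z_{k-1}-x_{k-1}\|^2+t_k\varphi_k\\&\le\big(1-\tfrac1{t_k}\big)e_{k-1}+2t_k\varphi_k.\end{aligned}$$

The second line uses $(1-\frac1{t_{k-1}})^2\le1-\frac1{t_k}$ and $t_{k-1}^2/t_k\le t_k$, which hold because $1\le t_{k-1}\le t_k$. Multiply by $t_k^2$ and recall that $\delta_k\ge0$ means $t_k(t_k-1)\le t_{k-1}^2$:

$$t_k^2e_k\le t_{k-1}^2e_{k-1}+2t_k^3\varphi_k.\tag{8}$$

**Observation II:** the energy at the current iterate contracts, up to an error proportional to $\varphi_k$.

### C. Convergence rates

Observation I alone gives [1, Theorem II.3], by the argument of [2]. We record it for completeness; it is not used afterwards.

**Theorem II.2 (The $O(1/k^2)$ bound).** *Let $p\in]0,1]$, $q\in]0,(2-p)^2]$ and $x^\star\in\mathrm{Argmin}(\Phi)$. For all $k\ge1$,*

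$$\Phi(x_k)-\Phi(x^\star)\le\frac{2L}{p^2(k+1)^2}\|x_0-x^\star\|^2.$$

**Proof.** By (3) and $t_k\ge1$, we have $\delta_k\ge\frac14\big((2-p)^2-q\big)\ge0$ for all $k\ge1$. Hence (6), followed by (5) with $y=x_0$, gives

$$t_{k-1}^2\varphi_k\le E_{k-1}(x^\star)\le E_0(x^\star)\le\|x_0-x^\star\|^2.$$

Finally, $t_{k-1}\ge p(k+1)/2$ by (2). □

Combining the two observations gives [1, Theorems II.5 and II.7(ii)].

**Theorem II.3 (The little-$o$ rates).** *Let $p\in]0,1[$ and $q>0$. Then $e_k\to0$. Consequently,*

$$\Phi(x_k)-\min\Phi=o(1/k^2)\quad\text{and}\quad\|x_k-x_{k-1}\|=o(1/k).$$

**Proof.** Let $c=(1-p)/2$. By (2) and (3), there is $K\ge1$ such that $\delta_k\ge ct_k$ for all $k>K$. Let $x^\star$ be any minimiser. By (6), the non-negative sequence $\{E_k(x^\star)\}_{k\ge K}$ is non-increasing, so it converges.

For $K<k\le n$, inserting (6) into (8) and using $t_k\le t_n$ gives

$$t_k^2e_k-t_{k-1}^2e_{k-1}\le\tfrac2c\,t_n^2\big(E_{k-1}(x^\star)-E_k(x^\star)\big).$$

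Both sides telescope. Thus, for $K\le m<n$,

$$e_n\le\frac{t_m^2}{t_n^2}\,e_m+\frac2c\big(E_m(x^\star)-E_n(x^\star)\big).\tag{9}$$

Letting $n\to+\infty$ and then $m\to+\infty$ shows that $\limsup_n e_n=0$. The two rates follow from (7) and (2). □

### D. Convergence of the sequence

It remains to prove [1, Theorem II.7(i)].

**Theorem II.4 (Weak convergence).** *Let $p\in]0,1[$ and $q>0$. Then $\{x_k\}_{k\in\mathbb N}$ converges weakly to a minimiser of $\Phi$.*

**Proof.** The number $\sqrt{E_k(u)}$ is the distance from $(z_k,t_k\sqrt{\varphi_{k+1}})$ to $(u,0)$ in $\mathcal H\times\mathbb R$. By the triangle inequality,

$$\Big|\,\|x_k-u\|-\sqrt{E_k(u)}\,\Big|\le\sqrt{E_k(x_k)}=\sqrt{e_k}\to0.$$

We saw in the previous proof that $E_k(u)$ converges for every minimiser $u$. Hence so does $\|x_k-u\|$.

We finish with Opial's argument [13]. The sequence $\{x_k\}_{k\in\mathbb N}$ is bounded. Its weak cluster points are minimisers, since $\varphi_k\to0$ and $\varphi$ is weakly lower semi-continuous. If $u,v$ are two of them, then $\|x_k-u\|^2-\|x_k-v\|^2$ converges, and therefore so does $\langle x_k,u-v\rangle$. Its limit equals both $\langle u,u-v\rangle$ and $\langle v,u-v\rangle$, so $u=v$. A bounded sequence with a single weak cluster point converges weakly to it. □

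**Remark II.5.**

(i) The assumption $q\ge p^2$ of [1] is not needed, nor is the bound $q\le(2-p)^2$ added in [7, Theorem 3.5]. The sketch in [1] uses $\delta_k\ge(1-p)t_k$, which by (3) holds only when $q\le p^2$. This is why we use the smaller constant $c$ and start from an index $K$.

(ii) Weak convergence cannot be improved to strong convergence. Bauschke and Tung [15, Theorem 5.1] give an instance of $(\mathcal P)$ on which strong convergence fails for every non-negative inertial sequence.

## III. Comparison and extensions

### A. Comparison with earlier proofs

The closest work is [5], whose inequalities (13) and (14) correspond to our two uses of Lemma II.1 (numbering refers to its arXiv version). The simplification lies in what follows these inequalities.

In [5], the friction in the second inequality is summed to bound $\sum_kk\|x_{k+1}-x_k\|^2$. The same inequality is used again to show that the analogue of $e_k$ has a limit, and a third step identifies that limit. In (8) the friction is kept as a contraction factor, so $e_n$ is bounded directly.

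The table compares the present proof with [5], and with the proof obtained by taking the rates from [5] and the convergence of the sequence from [8], [9].

| Step | [5] | [5] with [8], [9] | Here |
|---|:-:|:-:|:-:|
| One-step estimates at $x^\star$ and at $x_k$ | ✓ | ✓ | ✓ |
| Summability of the weighted squared steps [5, Fact 4] | ✓ | ✓ | – |
| Existence of $\lim e_k$ by quasi-monotonicity [5, Lemma 2] | ✓ | ✓ | – |
| Identification of that limit through $\sum_k1/k=+\infty$ | ✓ | ✓ | – |
| Second-order inequality for the squared distance to $x^\star$ | ✓ | – | – |
| Separate proof that the iterates are bounded | – | ✓ | – |
| Averaging lemma [8, Lemma 3.4] or Stolz–Cesàro theorem | – | ✓ | – |
| Telescoped bound (9) | – | – | ✓ |
| Transfer from $z_k$ to $x_k$ by the triangle inequality | ✓ | – | ✓ |
| Uniqueness of the weak cluster point | ✓ | ✓ | ✓ |

The elementary tools used here are not new. Perturbed contractions of the form $e_k\le(1-\theta_k)e_{k-1}+\varepsilon_k$ are classical [14, Section 2.2], and splitting at an index $m$ is the usual proof of Kronecker's lemma. The transfer from $z_k$ to $x_k$ appears at the end of the proof of [5, Theorem 3]. Our contribution is to cast the estimate at $x_k$ as the contraction (8), and to show that its consequence (9) suffices for the whole theorem.

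### B. Other inertial rules

The proofs of $e_k\to0$ and of weak convergence use only

$$\gamma\in]0,1/L],\qquad1\le t_{k-1}\le t_k\to+\infty,\qquad\liminf_k\,\delta_k/t_k>0,$$

which is a condition of the type studied in [6]. For FISTA-CD one has $\delta_k=(1-\frac2d)t_k+\frac1{d^2}$. The same lines therefore prove the convergence theorem of [4] and the rates of [5] for every $d>2$.

**Remark III.1.** Observation II needs only $\delta_k\ge0$, so it also applies to FISTA-BT, for which $\delta_k=0$ and $1+\frac k2\le t_k\le k+1$. Summing (8) gives

$$e_n\le\frac{e_0}{t_n^2}+\frac2{t_n}\sum_{k=1}^nt_k^2\varphi_k.$$

Hence a run of FISTA-BT has both little-$o$ rates if and only if $\frac1n\sum_{k=1}^nk^2\varphi_k\to0$, the "only if" part being immediate. This criterion does not require $\sum_kk\varphi_k$ to be finite. We do not claim that every run satisfies it.

## References

[1] J. Liang and C.-B. Schönlieb, "Faster FISTA," arXiv:1807.04005, 2018.

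[2] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[3] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, 27:372–376, 1983.

[4] A. Chambolle and C. Dossal, "On the convergence of the iterates of the 'fast iterative shrinkage/thresholding algorithm'," *J. Optim. Theory Appl.*, 166:968–982, 2015.

[5] H. Attouch and J. Peypouquet, "The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$," *SIAM J. Optim.*, 26(3):1824–1834, 2016; arXiv:1510.08740.

[6] H. Attouch and A. Cabot, "Convergence rates of inertial forward-backward algorithms," *SIAM J. Optim.*, 28(1):849–874, 2018.

[7] J. Liang, T. Luo and C.-B. Schönlieb, "Improving 'fast iterative shrinkage-thresholding algorithm': faster, smarter and greedier," arXiv:1811.01430.

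[8] U. Jang and E. K. Ryu, "Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof," arXiv:2510.23513, 2025.

[9] R. I. Boţ, J. Fadili and D.-K. Nguyen, "The iterates of Nesterov's accelerated algorithm converge in the critical regimes," arXiv:2510.22715, 2025.

[10] H. H. Bauschke and W. M. Moursi, "Understanding FISTA's weak convergence: a step-by-step introduction to the 2025 milestone," arXiv:2601.15398, 2026.

[11] X. He, N.-J. Huang, Y.-B. Xiao and Y.-P. Fang, "Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization," arXiv:2605.19467, 2026.

[12] H. H. Bauschke, M. N. Bui and X. Wang, "Applying FISTA to optimization problems (with or) without minimizers," arXiv:1811.09313, 2018.

[13] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.*, 73:591–597, 1967.

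[14] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[15] H. H. Bauschke and T. T. Tung, "FISTA converges only weakly," arXiv:2612.10287, 2026.
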